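\documentclass[english]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[authoryear]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\pp}{\texttt p}
\newcommand{\qq}{\texttt q}
\newcommand{\rr}{\texttt r}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}

\title{Finite-sample calibration of Dempster's random polytopes\\ and exact inference for log-linear contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a frequency guarantee for Dempster's 1966 belief function for Categorical distributions. For every sample size and number of categories, a false assertion that is convex in the log-odds receives belief $1-\alpha$ or more with probability at most $\alpha$. The Dirichlet model proposed as a cheaper substitute lacks this property. The guarantee follows from a theorem about the uniform prior: for any log-linear contrast of one or several Multinomial samples, posterior tail probabilities become valid p-values once a single observation is deleted. The proof represents the Multinomial distribution by a flow in a directed graph. Consequences include explicit confidence intervals with guaranteed coverage for arbitrary contrasts, and the fact that Fisher's exact test keeps its unconditional level when one is added to the larger diagonal count.
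\end{abstract}

\section{Introduction}

Suppose that $N$ independent observations are sorted into $K$ categories with unknown probabilities $\theta$. Many questions about such data concern a log-linear contrast $\sum_k c_k\log\theta_k$, where $\sum_kc_k=0$. Odds ratios, interactions in contingency tables and Hardy--Weinberg disequilibrium are examples. Finite-sample guarantees for a contrast are traditionally obtained in two ways \citep{agresti}. One can condition on sufficient statistics for the nuisance parameters, which leaves few possible tables and sometimes only one. Or one can maximize a tail probability over the nuisance parameters \citep{barnard,boschloo}, which is difficult when they are numerous. Posterior probabilities are far easier to compute, but their frequency properties are usually asymptotic \citep{welch}.

\citet{dempster66} proposed a prior-free alternative, now part of the Dempster--Shafer (DS) theory. The data determine the distribution of a random convex polytope of parameters, and the belief in an assertion is the probability that it holds throughout the polytope. \citet{jacob} made these beliefs computable with a Gibbs sampler, applied them to the sign of a log odds ratio, and called for a study of their statistical features. In the accompanying discussion, \citet{diaconis} listed the meaning of the lower and upper probabilities among the persistent questions of the subject. Calibration would be one answer: strong belief in a false assertion should be a rare event. Posteriors and belief functions need not be calibrated \citep{balch}, which has led to proposals for weakening DS inference \citep{weak}. Others have argued for replacing the polytope with the simpler Dirichlet DSM \citep{hoffman,lawrence}.

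For $K=2$ Dempster's method returns the Clopper--Pearson bounds. For larger $K$, the closest result that we know is the proof by \citet{vlassis} of a conjecture of \citet{gaffke}. It shows that certain Dirichlet quantiles are confidence bounds for \emph{linear} functions of $\theta$; see also \citet{ming,abraham}. Log-linear contrasts are in general neither convex nor concave in $\theta$, and are not covered. For the odds ratio, \citet{altham} identified Fisher's p-value with a posterior probability under an improper prior, while the uniform prior gives Liebermeister's ``quasi-exact'' test \citep{seneta}. The melded intervals of \citet{fay} compare two Binomial samples by making a conservative adjustment in each of them.

This article shows that, under the uniform prior, deleting one observation from the entire data set is enough for validity. This holds for every contrast, however many cells and samples it involves. It follows that Dempster's original beliefs, with no weakening, are calibrated for all assertions convex in the log-odds. We borrow two ideas from \citet{vlassis}: to weight a monotone chain by the increments of a tail probability, and to replace a chain inductively by a mixture of chains, with log-concavity ensuring that the weights are non-negative. Their induction adds independent variables and yields a domination. Ours removes observations from a very large sample, involves coefficients that depend on the current table, and yields an identity.

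Section~\ref{sec:setup} states the two main theorems. Section~\ref{sec:flows} proves the one on the uniform prior. Section~\ref{sec:polytopes} deduces the one on polytopes and examines how sharp it is. Applications are given in Section~\ref{sec:applications} and open questions in Section~\ref{sec:discussion}.

\section{Calibrated inference in Categorical distributions}\label{sec:setup}

Write $[K]=\{1,\ldots,K\}$, and let $\Delta$ be the open simplex of positive vectors that sum to one. The true parameter is $\theta$, and $\vartheta$ denotes a generic one. A ``table'' is a vector $y\in\mathbb N^K$, where $\mathbb N$ includes zero, and $Y$ is the random table of counts. The unit vectors are $e_1,\ldots,e_K$ and their sum is $\mathbf 1$. A Gamma variable or Dirichlet coordinate with parameter zero is equal to zero.

\subsection{Feasible sets and beliefs}

We use the description of Dempster's construction given by \citet{jacob}. Let $x_1,\ldots,x_N\in[K]$ be observations with counts $y$, and let $u_1,\ldots,u_N$ be independent and uniform on $\Delta$. Set
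\begin{equation}\label{eq:F}
\eta_{k\to\ell}=\min_{n:\,x_n=k}\frac{u_{n,\ell}}{u_{n,k}},\qquad
\F=\{\vartheta\in\Delta:\ \vartheta_\ell/\vartheta_k\le\eta_{k\to\ell}\text{ for all }k\ne\ell\},
\end{equation}
with $\eta_{k\to\ell}=\infty$ if $y_k=0$. Dempster's polytope is $\F$ conditioned on being non-empty. The belief in a measurable assertion $\Sigma\subset\Delta$ is
\[
\pp_y(\Sigma)=\PP(\F\subset\Sigma\mid\F\neq\emptyset).
\]
The probabilities ``against'' and ``don't know'' are $\qq_y(\Sigma)=\pp_y(\Sigma^c)$ and $\rr_y=1-\pp_y-\qq_y$. Working in the closed simplex replaces $\F$ by its closure, which can only lower beliefs.

We say that $\Sigma$ is convex in the log-odds if its image under $\vartheta\mapsto(\log(\vartheta_k/\vartheta_K))_{k<K}$ is convex. Any conjunction of inequalities on contrasts is of this type, for example the assertion that all local odds ratios of a two-way table exceed one.

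\begin{thm}\label{thm:ds}
Let $K\ge2$, $N\ge1$, $\theta\in\Delta$ and $Y\sim\mathrm{Multinomial}(N,\theta)$. Let $\Sigma$ be convex in the log-odds, or convex in the ordinary sense. If $\theta\notin\Sigma$, then
\[
\PP_\theta\big(\pp_Y(\Sigma)\ge1-\alpha\big)\le\alpha\qquad\text{for all }\alpha\in[0,1].
\]
\end{thm}

The case of ordinary convexity is a short consequence of \citet{vlassis}. The log-odds case requires the next theorem.

\subsection{The uniform prior with one observation deleted}\label{subsec:uniform}

Here we allow several samples. Partition $[K]$ into groups $G_1,\ldots,G_S$, and let $\theta$ have positive entries that sum to one within each group. The subvectors $Y_{G_s}$ are independent and $\mathrm{Multinomial}(n_s,\theta_{G_s})$, with $n_s\ge0$. A contrast is a non-zero $c\in\mathbb R^K$ whose entries sum to zero within each group. Put $A=\{k:c_k>0\}$ and $B=\{k:c_k<0\}$.

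For any table $y$, take independent $\Gamma_k\sim\mathrm{Gamma}(y_k+1)$ and define
\begin{equation}\label{eq:Q}
Z_y=\sum_{k\in[K]}c_k\log\Gamma_k-c\cdot\log\theta,\qquad Q(y)=\PP(Z_y>0).
\end{equation}
Normalizing the $\Gamma_k$ within groups does not change $Z_y$. Hence $Q(y)$ is the posterior probability, under independent uniform priors, that the contrast exceeds its true value. To describe deletions, introduce two symbols $\bot$ and $\top$ with $Q(\bot)=0$ and $Q(\top)=1$, and set
\[
y^r=\begin{cases}y-e_r&\text{if }y_r\ge1,\\ \bot&\text{if }y_r=0\text{ and }r\in A,\\ \top&\text{if }y_r=0\text{ and }r\in B.\end{cases}
\]

\begin{thm}\label{thm:main}
For all sample sizes, all $\theta$ and every contrast $c$, the table $Y$ can be coupled with a variable $U\sim\mathrm{Uniform}(0,1)$ so that, almost surely,
\begin{equation}\label{eq:sandwich}
\min_{r\in A}Q(Y^r)\ \le\ U\ \le\ \max_{r\in B}Q(Y^r).
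\end{equation}
In particular, each of $\max_{r\in B}Q(Y^r)$ and $1-\min_{r\in A}Q(Y^r)$ is at most $\alpha$ with probability at most $\alpha$.
\end{thm}

By Lemma~\ref{lem:lengths} below, each extremum is attained where $y_r/|c_r|$ is smallest. For $K=2$ and $c=(1,-1)$, the two bounds at $y$ are $\PP_\theta(Y_1<y_1)$ and $\PP_\theta(Y_1\le y_1)$, so in that case they cannot be narrowed.

\section{Multinomial distributions as flows}\label{sec:flows}

In this section we assume that no $c_k$ is zero. This loses nothing. Given the counts of the categories with $c_k=0$, the other counts are again independent Multinomials, and renormalizing their probabilities within groups leaves \eqref{eq:Q} unchanged.

\subsection{Strategy}

Consider the directed graph with nodes $\mathbb N^K\cup\{\bot,\top\}$ and one arc $(y,r)$ for each table $y$ and each $r\in[K]$. The arc goes from $y^r$ to $y$ if $r\in A$, and from $y$ to $y^r$ if $r\in B$. We say that $y$ ``owns'' it. Lemma~\ref{lem:lengths} shows that $Q$ increases strictly along every arc, and we call the increment
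\[
d_r(y)=|Q(y)-Q(y^r)|
\]
the length of the arc.

A flow $\varphi$ is a non-negative function on arcs with finite support. It ``carries'' a measure $M'$ on the nodes to a measure $M$ if inflow minus outflow equals $M-M'$ at every node. A unit flow carries $\delta_\bot$ to $\delta_\top$. The ``load'' of a flow is the measure on tables
\[
\mu(y)=\sum_{r\in[K]}\varphi(y,r)\,d_r(y).
\]
We call $\mu$ representable if it is the load of a unit flow.

\begin{lem}\label{lem:uniform}
A representable $\mu$ is a probability distribution, and $Y\sim\mu$ can be coupled with a uniform $U$ satisfying \eqref{eq:sandwich}.
\end{lem}

\begin{proof}
For $s\in(0,1)$, no arc goes from $\{Q>s\}$ to $\{Q\le s\}$. So the values of $\varphi$ on the arcs from $\{Q\le s\}$ to $\{Q>s\}$ sum to one. Draw $U$ uniformly, select one of the arcs crossing level $U$ with probabilities given by $\varphi$, and let $Y$ be its owner. The arc $(y,r)$ is selected with probability $\varphi(y,r)d_r(y)$, so $Y\sim\mu$. When it is selected, $U$ lies between $Q(y^r)$ and $Q(y)$, which gives \eqref{eq:sandwich}.
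\end{proof}

It remains to show that the distribution of $Y$ is representable. We will show that deleting an observation at random preserves representability. We then start from a single path through very large tables, whose load concentrates on tables nearly proportional to $\theta$, and delete observations until the desired sample sizes are reached.

\subsection{Lengths of arcs}

Define the rates $\rho_r(y)=y_r/|c_r|$. For $\rho\ge0$ and a non-negative function $h$, let
\[
T_\rho h(s)=\int_0^\infty e^{-\rho w}h(s+w)\,dw,\qquad
T^*_\rho h(s)=\int_0^\infty e^{-\rho w}h(s-w)\,dw.
\]
These operators are convolutions, so they commute. Convolving their kernels gives
\begin{align}
(\rho+b)\,T_\rho T_b^*&=T_\rho+T_b^*\qquad(\rho+b>0),\label{eq:R1}\\
(a-\rho)\,T_aT_\rho&=T_\rho-T_a,\label{eq:R2}
\end{align}
the latter whenever the terms are finite.

Let $f_y$ be the density of $Z_y$. The logarithm of a Gamma variable has a positive log-concave density, and convolution preserves log-concavity \citep{prekopa}. Thus $f_y$ and $T_af_y$ are positive, continuous and log-concave. Note also that $T_\rho T_af_y(s)\le\EE(Z_y-s)_+<\infty$ for all $a,\rho\ge0$.

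\begin{lem}\label{lem:lengths}
Let $\rho=\rho_r(y)$. If $r\in A$, then $Q(y)-Q(y^r)=T_\rho f_y(0)$, and $f_{y^r}=\rho\,T_\rho f_y$ when $y_r\ge1$. If $r\in B$, then $Q(y^r)-Q(y)=T^*_\rho f_y(0)$, and $f_{y^r}=\rho\,T^*_\rho f_y$ when $y_r\ge1$.
\end{lem}

\begin{proof}
Let $r\in A$ and $y_r\ge1$. A $\mathrm{Gamma}(y_r)$ variable is distributed as the product of independent $\mathrm{Gamma}(y_r+1)$ and $\mathrm{Beta}(y_r,1)$ variables. So $Z_{y^r}$ is distributed as $Z_y-E/\rho$, with $E$ an independent $\mathrm{Exponential}(1)$. This gives the density, and also
\[
Q(y)-Q(y^r)=\PP(0<Z_y\le E/\rho)=T_\rho f_y(0).
\]
If $y_r=0$, the claim reads $Q(y)=T_0f_y(0)$, which is the definition of $Q$. The case $r\in B$ is symmetric.
\end{proof}

For $i\in A$ and $j\in B$, we split a table $y$ between $y^i$ and $y^j$ in the proportions that preserve the mean of $Q$. With all rates and lengths evaluated at $y$, define
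\begin{equation}\label{eq:split}
\lambda^-_{ij}(y)=\frac{(\rho_i+\rho_j)\,d_j}{d_i+d_j},\qquad
\lambda^+_{ij}(y)=\frac{(\rho_i+\rho_j)\,d_i}{d_i+d_j},\qquad
M_{ij}(y)=\lambda^-_{ij}(y)\,\delta_{y^i}+\lambda^+_{ij}(y)\,\delta_{y^j}.
\end{equation}
Write $H_b(h)=h(0)/T_b^*h(0)$, understood as zero if the denominator is infinite. Lemma~\ref{lem:lengths} and \eqref{eq:R1} give
\begin{equation}\label{eq:H}
\lambda^+_{ij}(y)=H_{\rho_j(y)}\big(T_{\rho_i(y)}f_y\big),
\end{equation}
both sides being zero when both rates vanish. The following inequality will make our flows non-negative.

\begin{lem}\label{lem:monotone}
Let $g$ be positive and log-concave, and let $\rho,b\ge0$ be such that $T_\rho g$ and $T^*_bg(0)$ are finite. Then $H_b(T_\rho g)\le H_b(g)$.
\end{lem}

\begin{proof}
For $s,w\ge0$, log-concavity gives $g(-s)g(w)\le g(0)g(w-s)$. Multiplying by $e^{-bs-\rho w}$ and integrating yields $T_b^*g(0)\,T_\rho g(0)\le g(0)\,T_b^*T_\rho g(0)$.
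\end{proof}

\subsection{Deleting an observation at random}

We now split both endpoints of an arc $(y,k)$ and connect the pieces by a flow. The resulting load turns out to be exactly the one required by random deletion.

\begin{prop}\label{prop:local}
Let $y$ be a table, $i,k\in A$ and $j\in B$. Put $a=\rho_i(y)$, $b=\rho_j(y)$, $z=y^k$, and
\[
M'=\begin{cases}M_{ij}(z)+\mathbf 1(k=i)\,c_i^{-1}\,\delta_z&\text{if }y_k\ge1,\\ (a+b)\,\delta_\bot&\text{if }y_k=0.\end{cases}
\]
There is a flow that carries $M'$ to $M_{ij}(y)$ and has load $d_k(y)\,(a\,\delta_{y^i}+b\,\delta_{y^j})$.
\end{prop}

\begin{proof}
If $a+b=0$, all three measures vanish. Assume $a+b>0$, and put $\rho=\rho_k(y)$ and $g=T_af_y$. Associate the operators $T_a,T_b^*,T_\rho$ with the letters $i,j,k$. Write $D$ with subscripts for the value at $0$ of the corresponding operators applied to $f_y$; for instance, $D_k=d_k(y)$ and $D_{ij}=T_aT_b^*f_y(0)$. By \eqref{eq:R1} these numbers are finite, except that $D_{jk}=D_{ijk}=\infty$ when $\rho=b=0$.

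\emph{Construction.} Let $\lambda=\lambda_{ij}^+(y)=H_b(g)=D_i/D_{ij}$. Define $\lambda'$ and $\kappa$ as follows.
\begin{itemize}
\item If $k\ne i$, let $\lambda'=H_b(T_\rho g)=D_{ik}/D_{ijk}$ and $\kappa=a+b-\lambda'$.
\item If $k=i$ and $y_i\ge1$, let $a'=a-1/c_i$, $\lambda'=H_b(T_{a'}g)$ and $\kappa=a'+b-\lambda'$.
\item If $k=i$ and $y_i=0$, let $\lambda'=0$ and $\kappa=a+b$.
\end{itemize}
Lemma~\ref{lem:monotone} gives $0\le\lambda'\le\lambda\le a+b$. Whenever $y_k\ge1$, Lemma~\ref{lem:lengths} and \eqref{eq:H} give $\lambda'=\lambda^+_{ij}(z)$ and $\kappa=\lambda^-_{ij}(z)$. Thus $\kappa\ge0$ in all cases. The flow places
\begin{align*}
\kappa\text{ on the arc }(y^i,k)\quad&\text{and}\quad\lambda-\lambda'\text{ on the arc }(y^i,j),&&\text{if }y_i\ge1,\\
\lambda'\text{ on the arc }(y^j,k)\quad&\text{and}\quad\lambda-\lambda'\text{ on the arc }(y^j,i),&&\text{if }y_j\ge1.
\end{align*}
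The last two amounts are added when $k=i$.

\emph{Conservation.} Suppose first that $y_i,y_j\ge1$. The arcs $(y^i,j)$ and $(y^j,i)$ form a path from $y^i$ to $y^j$ through $y-e_i-e_j$. The arcs $(y^i,k)$ and $(y^j,k)$ draw $\kappa$ from $z^i$ and $\lambda'$ from $z^j$ if $y_k\ge1$, and draw both amounts from $\bot$ if $y_k=0$. The node $y^j$ receives $\lambda$. The node $y^i$ receives the net amount $\kappa-\lambda+\lambda'$. This equals $\lambda^-_{ij}(y)$ if $k\ne i$. It falls short by $1/c_i$ if $k=i$, and then $M'$ already has the mass $1/c_i$ at $z=y^i$. So $M'$ is carried to $M_{ij}(y)$.

If $y_i=0$, then $y^i=\bot$, the arc $(y^j,i)$ starts at $\bot$, and the portion $\kappa$ of $M'$ lies at $\bot$. The same balance holds, with the two omitted arcs read as loops at $\bot$.

If $y_j=0$, then $y^j=\top$ and the arc $(y^i,j)$ ends at $\top$. The portion $\lambda'$ of $M'$ lies at $z^j=\top$ if $y_k\ge1$. If $y_k=0$ that portion is zero, because $D_{ijk}=\infty$. The balance holds again, with the omitted arcs read as loops at $\top$.

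\emph{Load.} Only $y^i$ and $y^j$ own arcs of the flow, and they do so when $a>0$ and $b>0$ respectively. By Lemma~\ref{lem:lengths} the relevant lengths are
\[
d_j(y^i)=aD_{ij},\quad d_i(y^j)=bD_{ij},\quad\text{and, for }k\ne i,\quad d_k(y^i)=aD_{ik},\quad d_k(y^j)=bD_{jk}.
\]

Let $k\ne i$. Applying \eqref{eq:R1} to $g$ gives $\lambda'(D_{ik}+D_{ij})=(\rho+b)D_{ik}$, and this also holds if $\rho=b=0$, when both sides vanish. By \eqref{eq:R2}, the load at $y^i$ is therefore
\[
a\{(a+b-\lambda')D_{ik}+(\lambda-\lambda')D_{ij}\}=a\{(a-\rho)D_{ik}+D_i\}=aD_k.
\]
If $b>0$, then \eqref{eq:R2} gives $D_{jk}-D_{ij}=(a-\rho)D_{ijk}$. So the load at $y^j$ is
\[
b\{\lambda'D_{jk}+(\lambda-\lambda')D_{ij}\}=b\{(a-\rho)D_{ik}+D_i\}=bD_k.
\]

Let $k=i$. The load at $y^j$ is $\lambda bD_{ij}=bD_i$. If $y_i\ge1$, then $\kappa\,d_i(z)=\lambda'd_j(z)$ by \eqref{eq:split}, so the load at $y^i=z$ is
\[
\kappa\,d_i(z)+(\lambda-\lambda')\,d_j(z)=\lambda\,d_j(z)=\lambda aD_{ij}=aD_i.\qedhere
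\]
\end{proof}

Replacing $c$ by $-c$ exchanges $A$ with $B$ and $\bot$ with $\top$. It reverses all arcs and preserves their lengths. Hence for $k\in B$ there is a flow, with load given by the same formula, that carries $M_{ij}(y)$ to $M_{ij}(y^k)+\mathbf 1(k=j)|c_j|^{-1}\delta_{y^k}$ if $y_k\ge1$, and to $(a+b)\delta_\top$ if $y_k=0$.

\begin{prop}\label{prop:delete}
Let $G$ be one of the groups, and let $\mu$ be representable and supported on tables with $n\ge1$ observations in $G$. Draw a table from $\mu$ and delete one of these $n$ observations uniformly at random. The distribution of the resulting table is representable.
\end{prop}

\begin{proof}
For $i\in A\cap G$ and $j\in B\cap G$, put
\begin{equation}\label{eq:gamma}
\gamma_{ij}=\frac{c_i|c_j|}{\sum_{\ell\in A\cap G}c_\ell},\qquad\text{so that}\qquad\sum_j\gamma_{ij}=c_i,\quad\sum_i\gamma_{ij}=|c_j|.
\end{equation}
These identities use that $c$ sums to zero on $G$. Attach to each node the measure
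\[
\Lambda(v)=\sum_{i,j}\gamma_{ij}M_{ij}(v)+\Big(n-\sum_{\ell\in G}v_\ell\Big)\delta_v,\qquad\Lambda(\bot)=n\delta_\bot,\qquad\Lambda(\top)=n\delta_\top.
\]

Take an arc $(y,k)$ with $\sum_{\ell\in G}y_\ell=n$. Let $\varphi_{y,k}$ be the sum over $(i,j)$, with weights $\gamma_{ij}$, of the flows of Proposition~\ref{prop:local} or their counterparts for $k\in B$. By \eqref{eq:gamma} we have $\sum_{i,j}\gamma_{ij}(\rho_i(y)+\rho_j(y))=n$. When $y_k\ge1$, the additional masses at $y^k$ sum to $\mathbf 1(k\in G)$. Therefore $\varphi_{y,k}$ carries $\Lambda$ of the tail of the arc to $\Lambda$ of its head. By \eqref{eq:gamma} again, its load is $d_k(y)\sum_{\ell\in G}y_\ell\,\delta_{y-e_\ell}$.

Let $\varphi$ be a unit flow with load $\mu$. Lengths are positive, so $\varphi$ uses only arcs of the kind just considered. Set $\varphi'=n^{-1}\sum_{y,k}\varphi(y,k)\,\varphi_{y,k}$. In its inflow minus outflow, the terms $\Lambda(v)$ cancel for every table $v$, because $\varphi$ is conserved at $v$. What remains is $n^{-1}(\Lambda(\top)-\Lambda(\bot))=\delta_\top-\delta_\bot$. So $\varphi'$ is a unit flow, and its load is $\sum_y\mu(y)\sum_{\ell\in G}(y_\ell/n)\,\delta_{y-e_\ell}$.
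\end{proof}

\subsection{Descent from large samples}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each large integer $L$, choose a table $y^*$ with $L$ observations in every group, in such a way that $y^*/L\to\theta$. Fix $i\in A$ and $j\in B$ in a common group, and let
\[
y(m)=y^*+m(e_i-e_j),\qquad -y_i^*\le m\le y_j^*.
\]
Since $y(m)-e_j=y(m+1)-e_i$, the arcs $(y(m),i)$ and $(y(m),j)$ form a path from $\bot$ to $\top$. Let $\mu_L$ be the load of the unit flow along this path.

Fix $0<\epsilon<\min(\theta_i,\theta_j)$ and let $m_L=\lfloor\epsilon L\rfloor$. By the law of large numbers for Gamma variables and $\sum_kc_k=0$,
\[
Z_{y(\pm m_L)}\longrightarrow c_i\log(1\pm\epsilon/\theta_i)+c_j\log(1\mp\epsilon/\theta_j)\quad\text{in probability}.
\]
The limit is positive for the upper signs and negative for the lower ones. Hence
\[
\mu_L\{y(m):|m|\le m_L\}\ \ge\ Q(y(m_L))-Q(y(-m_L))\longrightarrow1.
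\]
As $\epsilon$ is arbitrary, $y/L\to\theta$ in probability under $\mu_L$.

Now delete observations at random until group $G_s$ has $n_s$ of them, for every $s$. The resulting distribution is representable by Proposition~\ref{prop:delete}. Given the initial table, the retained observations are independent samples without replacement from the groups. So this distribution converges to that of $Y$ as $L\to\infty$.

The corresponding unit flows live on the fixed finite set of arcs owned by tables with totals $n_1,\ldots,n_S$, and they satisfy $\varphi(y,r)\le1/d_r(y)$. A subsequence thus converges to a unit flow whose load is the distribution of $Y$. Lemma~\ref{lem:uniform} completes the proof.
\end{proof}

\section{Polytopes, large samples and other scales}\label{sec:polytopes}

\subsection{Extreme vertices}

The polytope involves no prior. Its connection with Theorem~\ref{thm:main} is that it contains, for each observed category, a draw from the uniform-prior posterior with one observation of that category deleted. The distributions of the extreme vertices go back to \citet{dempster72}. We include a proof that covers empty categories.

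\begin{lem}\label{lem:vertices}
Condition on $\F\ne\emptyset$, and let $r\in[K]$.
\begin{enumerate}
\item[(a)] If $y_r\ge1$, one point of $\F$ maximizes all the ratios $\vartheta_\ell/\vartheta_r$. It is $\mathrm{Dirichlet}(y+\mathbf 1-e_r)$.
\item[(b)] One point of the closure of $\F$ attains the infima over $\F$ of all the ratios $\vartheta_\ell/\vartheta_r$. It is $\mathrm{Dirichlet}(y+e_r)$.
\end{enumerate}
\end{lem}

\begin{proof}
Before conditioning, the rows $(\eta_{k\to\ell})_{\ell\ne k}$ are independent. Writing each $u_n$ as normalized Exponential variables shows that
\[
\PP(\eta_{k\to\ell}>t_\ell\text{ for all }\ell\ne k)=\Big(1+\sum_{\ell\ne k}t_\ell\Big)^{-y_k}.
\]
Fix $\vartheta$ and $C\subset[K]\setminus\{k\}$. Consider the event that the constraints $k\to\ell$ in \eqref{eq:F} are tight at $\vartheta$ for $\ell\in C$ and strict for the other $\ell$. By differentiation at $t_\ell=\vartheta_\ell/\vartheta_k$, its density in the variables $(\log\eta_{k\to\ell})_{\ell\in C}$ is
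\begin{equation}\label{eq:row}
y_k(y_k+1)\cdots(y_k+|C|-1)\ \vartheta_k^{y_k}\prod_{\ell\in C}\vartheta_\ell .
\end{equation}

(a) Give the edge $k\to\ell$ the weight $\log\eta_{k\to\ell}$. As in \citet[Proposition 3.1]{jacob}, $\F$ is non-empty exactly when no cycle is negative. The required point then has $\log(\vartheta_\ell/\vartheta_r)$ equal to the least weight of a path from $r$ to $\ell$. The finite weights have a joint density, so almost surely the constraints that are tight at this point form a spanning tree directed away from $r$. Conversely, a feasible point at which such a tree is tight is the required point.

For each tree, the edge weights and the coordinates $(\log(\vartheta_\ell/\vartheta_r))_{\ell\ne r}$ are related by a linear map of determinant $\pm1$. Each $\ell\ne r$ is the head of exactly one edge. So the product of \eqref{eq:row} over $k$ is a constant times $\prod_k\vartheta_k^{y_k}\prod_{\ell\ne r}\vartheta_\ell$, and the same is true of the sum over trees. In log-odds coordinates this is the stated Dirichlet density.

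(b) The coordinates of empty categories other than $r$ can be sent to zero. Discard these categories; the survival function above keeps its form. If only $r$ remains, there is nothing to prove. Otherwise the required point is given by least-weight paths towards $r$, and the tight constraints form a tree directed towards $r$. Each $\ell\ne r$ has one outgoing edge, so the density is proportional to
\[
\prod_k\vartheta_k^{y_k}\ \sum_{\text{trees}}\ \prod_{\ell\ne r}\vartheta_{\mathrm{parent}(\ell)}.
\]
By Cayley's formula, the sum over trees is $\vartheta_r$ times a power of $\sum_k\vartheta_k=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ds}]
Let $\Sigma$ be convex in the log-odds. By separation there is a contrast $c$ such that $\Sigma$ is contained in $\bar\Sigma=\{\vartheta:c\cdot\log\vartheta\le c\cdot\log\theta\}$. Let $r\in B$. If $y_r\ge1$, Lemma~\ref{lem:vertices}(a) gives $\pp_y(\bar\Sigma)\le1-Q(y^r)$. If $y_r=0$, we can shrink $\vartheta_r$ and renormalize without leaving $\F$. The contrast is then unbounded above on $\F$, so $\pp_y(\bar\Sigma)=0=1-Q(y^r)$. Theorem~\ref{thm:main} now gives
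\begin{equation}\label{eq:closed}
\pp_Y(\Sigma)\le\pp_Y(\bar\Sigma)\le1-\max_{r\in B}Q(Y^r)\le1-U,
\end{equation}
which proves the log-odds case.

For ordinary convexity we use the theorem of \citet{vlassis}. It states that if $X_1,\ldots,X_N$ are independent, non-negative and have means at most one, and $(\xi_0,\ldots,\xi_N)$ is an independent $\mathrm{Dirichlet}(1,\ldots,1)$ vector, then $\pi=\PP(\sum_{n=1}^N\xi_nX_n\le1\mid X)$ satisfies $\PP(\pi\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.

By separation there is a non-constant $w\in\mathbb R^K$ with $w\cdot\vartheta\ge w\cdot\theta$ on $\Sigma$. After shifting and scaling, $\min_kw_k=w_r=0$ for some $r$, and $w\cdot\theta=1$. Take $X_n=w_{x_n}$. Given the data, $\sum_n\xi_nX_n$ has no atom at one and is distributed as $w\cdot\vartheta$ with $\vartheta\sim\mathrm{Dirichlet}(Y+e_r)$. Lemma~\ref{lem:vertices}(b) gives $\pp_Y(\Sigma)\le1-\pi$.
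\end{proof}

\subsection{Size of the correction}

A vacuous belief function would also be calibrated, so we check that little is given away. Let $\sigma(y)$ be the standard deviation of $Z_y$. With $\psi$ the digamma function,
\[
\sigma(y)^2=\sum_kc_k^2\,\psi'(y_k+1)\ge\sum_k\frac{c_k^2}{y_k+1}.
\]

\begin{prop}\label{prop:sharp}
(a) The coupling of Theorem~\ref{thm:main} satisfies
\[
|Q(Y)-U|\le\max_{r\in A\cup B}\frac{|c_r|}{Y_r\,\sigma(Y)}.
\]
(b) For a single sample, fix $K$, $\theta$ and $c$, and let $\Sigma=\{\vartheta:c\cdot\log\vartheta<c\cdot\log\theta\}$. Then $\pp_Y(\Sigma)$ converges in distribution to $\mathrm{Uniform}(0,1)$ as $N\to\infty$.
\end{prop}

Part (a) is a probability matching bound for the uncorrected posterior, with no constant depending on $K$ or $S$. Part (b) says that the level in Theorem~\ref{thm:ds} is attained in the limit.

\begin{proof}
A log-concave density is bounded by the reciprocal of its standard deviation \citep[Lemma 5.5]{lovasz}. Lemma~\ref{lem:lengths} therefore gives $d_r(y)\le|c_r|/(y_r\sigma(y))$, and (a) follows from \eqref{eq:sandwich}.

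For (b) we may restrict to tables with $y_k\ge N\theta_k/2$ for all $k$. By Lemma~\ref{lem:vertices}(a), the range of $\log(\vartheta_i/\vartheta_j)$ over $\F$ has expected length
\[
\psi(y_i+1)-\psi(y_j)+\psi(y_j+1)-\psi(y_i)=1/y_i+1/y_j.
\]
Since $c=\sum_{i,j}\gamma_{ij}(e_i-e_j)$, the range of the contrast has expected length at most $\sum_k|c_k|/y_k$. Fix $r\in B$ and $\epsilon>0$. We have $\F\subset\Sigma$ if this length is at most $\epsilon$ and the contrast at the vertex of Lemma~\ref{lem:vertices}(a) is below $c\cdot\log\theta-\epsilon$. Hence
\[
0\le1-Q(y^r)-\pp_y(\Sigma)\le\frac{\epsilon}{\sigma(y^r)}+\frac1\epsilon\sum_k\frac{|c_k|}{y_k}.
\]
With $\epsilon=N^{-3/4}$ the right side is $O(N^{-1/4})$. Finally $|Q(Y^r)-U|=O(N^{-1/2})$ on these tables, by (a) and the bound on $d_r$.
\end{proof}

\subsection{Other models and other scales}

Some restriction on assertions is to be expected, since non-convex assertions can receive false confidence even in Gaussian models \citep{martin}. We show that Theorem~\ref{thm:ds} depends both on the choice of DS model and on the scale on which convexity is measured.

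The Dirichlet DSM \citep{lawrence} uses the random set $\{\vartheta\in\Delta:\vartheta_k\ge z_k\text{ for all }k\}$, where $(z_0,z_1,\ldots,z_K)\sim\mathrm{Dirichlet}(1,y_1,\ldots,y_K)$. For positive integers $m$ and $\nu$, take
\[
K=m+1,\qquad N=2\nu m,\qquad\theta=\Big(\frac1{2m},\ldots,\frac1{2m},\frac12\Big),
\]
and consider the assertions
\[
\Sigma_0=\Big\{\frac1m\sum_{k\le m}\log\frac{m\vartheta_k}{\vartheta_K}<0\Big\},\qquad
\Sigma_\tau=\Big\{\frac1m\sum_{k\le m}\Big(\frac{m\vartheta_k}{\vartheta_K}\Big)^\tau>1\Big\}\quad(\tau\ne0).
\]
All of them are false. The first is a half-space in the log-odds, and $\Sigma_\tau$ is a half-space in the $\tau$-th powers of the odds.

\begin{prop}\label{prop:fail}
Let $m\to\infty$.
\begin{enumerate}
\item[(a)] For every $\nu$, the Dirichlet DSM belief in $\Sigma_0$ tends to one in probability.
\item[(b)] For every $\tau\notin[0,1]$ there is a $\nu$ such that $\pp_Y(\Sigma_\tau)$ tends to one in probability.
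\end{enumerate}
\end{prop}

\begin{proof}
It suffices to show that the random set lies in the assertion with probability tending to one, jointly over the data and the set.

(a) Let $m_0$ be the number of empty categories among the first $m$. On the random set their probabilities sum to at most $z_0$. Using concavity of the logarithm for these categories, and $\log t\le t$ for the others, we get throughout the set
\[
\frac1m\sum_{k\le m}\log\frac{m\vartheta_k}{\vartheta_K}\le\frac{m_0}{m}\log\frac{mz_0}{m_0}+1-\log z_K.
\]
In probability $m_0/m\to e^{-\nu}$, $z_0\to0$ and $z_K\to1/2$. So the bound tends to $-\infty$.

(b) It is enough to check the inequality at one vertex of Lemma~\ref{lem:vertices} with $r=K$, namely that of part (a) if $\tau<0$ and that of part (b) if $\tau>1$. Write this vertex as normalized Gamma variables $W_1,\ldots,W_K$. Then $W_K/m\to\nu$ in probability.

The variables $W_1,\ldots,W_m$ are exchangeable, and any two of them converge in distribution to independent copies of a variable $W$. Given $P\sim\mathrm{Poisson}(\nu)$, this variable is $\mathrm{Gamma}(P+1)$ if $\tau<0$ and $\mathrm{Gamma}(P)$ if $\tau>1$. Averages of bounded continuous functions of the $W_k$ thus converge in probability. By truncation, it suffices to show that $\EE(W/\nu)^\tau>1$.

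If $\tau>1$, this is Jensen's inequality, since $\EE W=\nu$ and $W$ is not constant. If $\tau<0$, the function $t^\tau$ has positive fourth derivative, so it lies above its cubic Taylor polynomial at one. The first three cumulants of $W$ are $\nu+1$, $2\nu+1$ and $6\nu+2$. Hence $\EE(W/\nu)^\tau\ge1+\tau^2/\nu+O(\nu^{-2})$, which exceeds one for large $\nu$.
\end{proof}

Dempster's belief in the same assertion $\Sigma_0$ is calibrated for every $m$ and $\nu$. The original polytope therefore offers a protection that its cheaper substitute does not.

\section{Applications}\label{sec:applications}

Theorem~\ref{thm:main} can be used without generating any polytope. We give a test and a confidence interval.

\subsection{Testing independence}

Arrange $y=(y_1,y_2,y_3,y_4)$ by rows in a $2\times2$ table. Let $\mathrm F(y)$ be Fisher's one-sided p-value, the hypergeometric probability that the first cell is at least $y_1$ given the margins of $y$.

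\begin{cor}\label{cor:fisher}
Let $\mathrm F^+(y)$ be Fisher's p-value after adding one to the larger of $y_1$ and $y_4$ (to either one in case of a tie). Suppose that the design fixes the grand total, or the row totals, or the column totals. If $\theta_1\theta_4\le\theta_2\theta_3$, then $\PP_\theta(\mathrm F^+(Y)\le\alpha)\le\alpha$ for all $\alpha$. Moreover $\mathrm F^+(y)<\mathrm F(y)$ whenever $\mathrm F(y)<1$.
\end{cor}

\begin{proof}
The identity of \citet{altham} states that $\mathrm F(y)=\PP(W_1W_4<W_2W_3)$ for independent Gamma variables with shapes $y_1$, $y_2+1$, $y_3+1$, $y_4$. The vector $c=(1,-1,-1,1)$ is a contrast under each of the three designs, and $c\cdot\log\theta\le0$. Hence
\[
\mathrm F(y+e_4)\ge1-Q(y^1),\qquad\mathrm F(y+e_1)\ge1-Q(y^4).
\]
By Lemma~\ref{lem:lengths}, the smaller of $Q(y^1)$ and $Q(y^4)$ corresponds to the smaller count. So $\mathrm F^+(Y)\ge1-\min_{r\in A}Q(Y^r)\ge1-U$. If $\mathrm F(y)<1$, then $y_1,y_4\ge1$, and increasing either of these shapes strictly decreases the probability in Altham's identity.
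\end{proof}

Liebermeister's test adds one to both diagonal counts, so the corollary shows that half of his adjustment is always permitted. The guarantee is unconditional, and is not claimed when both margins are fixed. The test of \citet{boschloo} also improves on Fisher's, at the cost of a numerical maximization. We do not claim that $\mathrm F^+$ is more powerful than that test.

For the London underground counts $(16,5,14,18)$ analyzed by \citet{jacob}, the values are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Method&Table used&One-sided value\\\hline
Fisher&$(16,5,14,18)$&$0.0193$\\
Corollary~\ref{cor:fisher}&$(16,5,14,19)$&$0.0147$\\
Uniform prior, uncorrected&$(17,5,14,19)$&$0.0106$\\\hline
\end{tabular}
\end{center}
That article reports the belief in $H_+:\theta_1\theta_4\ge\theta_2\theta_3$. By \eqref{eq:closed} applied to $-c$, the quantity $1-\pp_Y(H_+)$ is itself a valid p-value for the hypothesis $\theta_1\theta_4\le\theta_2\theta_3$, at each fixed sample size.

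\subsection{Intervals for general contrasts}

\begin{algorithm}[H]
Input: a table $y$, a contrast $c$ chosen before seeing the data, and $\alpha\in(0,1)$.
\begin{enumerate}
\item Find $i\in A$ minimizing $y_i/c_i$ and $j\in B$ minimizing $y_j/|c_j|$.
\item The lower limit is the $\alpha/2$ quantile of $\sum_kc_k\log W_k$, for independent Gamma variables with shapes $y+\mathbf 1-e_i$. It is $-\infty$ if $y_i=0$.
\item The upper limit is the $1-\alpha/2$ quantile of the same sum with shapes $y+\mathbf 1-e_j$. It is $+\infty$ if $y_j=0$.
\end{enumerate}
\caption{\label{alg:ci}Confidence interval for $c\cdot\log\theta$.}
\end{algorithm}

\begin{cor}
In the setting of Section~\ref{subsec:uniform}, the interval of Algorithm~\ref{alg:ci} misses $c\cdot\log\theta$ on each side with probability at most $\alpha/2$.
\end{cor}

\begin{proof}
If the lower limit exceeds $c\cdot\log\theta$, then $U\ge Q(Y^i)>1-\alpha/2$. If the upper limit is below $c\cdot\log\theta$, then $U\le Q(Y^j)<\alpha/2$.
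\end{proof}

Each limit is a quantile of a sum of at most $K$ independent variables. It can be approximated by simulation, at a cost of $K$ Gamma draws per replicate. The scope includes interactions of any order, and weighted averages of log odds ratios over strata with no homogeneity assumption. It also includes coefficients of a logistic regression on grouped data, once they are written as fixed linear combinations of the group logits.

For comparison, conditional inference on $c\cdot\log\theta$ in the saturated model uses only the tables on the line $y+\mathbb Rc$. If $c$ is not proportional to an integer vector, as can happen with logarithmic dose scores, that line contains a single table. Algorithm~\ref{alg:ci} places no arithmetic condition on $c$.

\section{Discussion}\label{sec:discussion}

Dempster's polytope has two families of extreme vertices. One is distributed as $\mathrm{Dirichlet}(y+e_r)$ and calibrates linear assertions. The other is distributed as $\mathrm{Dirichlet}(y+\mathbf 1-e_r)$ and, as shown here, calibrates log-linear ones. For both kinds of assertion, the ``don't know'' probability is thus large enough to turn beliefs into confidence statements at every sample size.

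The guarantees have limits. They concern fixed sample sizes and assertions chosen in advance. One confidence limit is infinite as soon as a cell involved in the contrast is empty, so sparse tables call for more structure. We have not shown that calibration survives when the polytope is conditioned on a submodel, such as the linkage model.

Among power transformations of the odds, Theorem~\ref{thm:ds} gives calibration for convex assertions at $\tau=0$ and $\tau=1$, and Proposition~\ref{prop:fail} rules it out for $\tau\notin[0,1]$. The range $0<\tau<1$ remains open. Our proof uses the fact that a deletion shifts the contrast by an independent Exponential variable, and we know of no counterpart on the intermediate scales.

\end{document}
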